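\documentclass[journal,10pt,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,tikz}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\def\rr{\mathbb{R}}

\title{A short convergence proof for the moving center strategy\\
in the lion and man problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the convergence theorem of Casini and Garulli
for David Gale's lion and man problem, in which the lion starts with both
coordinates larger than those of the man. Their strategy recomputes a ``center''
in every round, and their theorem bounds the decrease of its smaller coordinate.
The same bound is obtained here from the right triangle that a tangent line cuts
off the quadrant, with no derivatives, trigonometry or case distinctions. Their
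bound on the game length, and its comparison with Sgall's bound, follow in a few
lines. The argument is self-contained.
\end{abstract}

\section{Introduction}\label{sec:intro}

Pursuit-evasion games are a source of geometric problems and a standard model in
mobile robotics (see the survey \cite{chung2011}). One of the basic
discrete-time examples is Gale's \emph{lion and man problem}
\cite[Problem~31]{guy1995}, in which two players of equal speed take turns in a
quadrant of the plane. Sgall \cite{sgall01} showed that a lion starting strictly
above and to the right of the man wins by staying between the man and a fixed
\emph{center}. This takes at most $\lceil m_0^2\rceil$ moves, where $m_0$ is the
smaller coordinate of the center. His strategy has since been adapted to
polygons \cite{isler2005} and to compact CAT(0) spaces \cite{beveridge2015}.

Casini and Garulli \cite{casini2017} let the lion recompute the center in every
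round. Their main theorem says that, as long as the man is not captured, the
smaller coordinate $m_t$ of the center satisfies $m_{t+1}\le g(m_t)$, where
\begin{equation}\label{eq:g}
g(m)\triangleq\frac{m(m-1)}{\sqrt{1+m^2}-1}
=\Big(1-\frac1m\Big)\Big(1+\sqrt{1+m^2}\Big),\qquad m>0 .
\end{equation}
Iterating $g$ gives a bound on the game length that never exceeds Sgall's. The
proof in \cite{casini2017} first shows that both coordinates of the center
decrease. It then maximizes $m_{t+1}$ three times in succession: over the
direction of the lion from the center, over the larger coordinate of the center,
and over the distance of the lion from the center. The first two maximizations
split into two cases each, and five derivatives have to be examined. Later work
introduces further families of strategies \cite{casini2017cdc,casini2019} and
treats convex polygons \cite{casini2019scl}. I am not aware of another proof of
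the inequality $m_{t+1}\le g(m_t)$.

In this note, that inequality is proved by elementary geometry. The idea is to
draw the line through the lion perpendicular to the direction of the man. It
cuts a right triangle off the quadrant. The old center bounds the legs of this
triangle, while $m_{t+1}$ is at most one leg plus a piece of the hypotenuse.
Pythagoras' theorem connects the two facts through an inequality that turns out
to be linear. This replaces all three maximizations, as well as the lemma that
the center decreases. The strategy and the two theorems below are due to Casini
and Garulli, and the properties of a single lion move are due to Sgall. The
contribution is the proof, and no result of \cite{sgall01,casini2017} is assumed
in it.

Section~\ref{sec:formulation} fixes the rules of the game.
Section~\ref{sec:strategies} describes the two strategies and analyzes one move.
The theorems are proved in Section~\ref{sec:convergence}, and
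Section~\ref{sec:conclusion} contains some final comments.

\section{Problem formulation}\label{sec:formulation}

Points are column vectors, a prime denotes transposition, $\|\cdot\|$ is the
Euclidean norm, and $O$ is the corner of the closed quadrant $\rr^2_+$.
Inequalities between vectors are componentwise. In particular, $U>V$ means that
both entries of $U-V$ are strictly positive.

At time $t=0,1,\ldots$ the man is at $M_t\in\rr^2_+$ and the lion is at
$L_t\in\rr^2_+$. In round $t+1$, the man chooses $M_{t+1}\in\rr^2_+$ with
$\|M_{t+1}-M_t\|\le1$, and the lion answers with $L_{t+1}\in\rr^2_+$ such that
$\|L_{t+1}-L_t\|\le1$. If $L_{t+1}=M_{t+1}$, the man is captured and the game
stops. Otherwise he \emph{survives} the round. We assume throughout that
$L_0>M_0$. Without this assumption the man can run away parallel to an axis.

\section{Fixed and moving center lion strategies}\label{sec:strategies}

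Both strategies are based on the following point.

\begin{definition}\label{def:center}
Let $L_t>M_t$. The \emph{center} at time $t$ is the point
$C_t=[x_t,\,y_t]'=L_t+\eta(L_t-M_t)$, with $\eta>0$, for which
$\|C_t-L_t\|=\max\{x_t,y_t\}$. We set
$$
r_t=\max\{x_t,y_t\},\qquad m_t=\min\{x_t,y_t\}.
$$
\end{definition}

The center exists and is unique. Indeed, the unit vector $u$ along $L_t-M_t$ has
entries in $(0,1)$, so $L_t+ru$ satisfies the definition exactly when
$r=\max_i (L_t)_i/(1-u_i)$.

\medskip
\emph{Moving Center Lion Strategy (MCLS) \cite{casini2017}.} In round $t+1$:
\begin{itemize}
\item if $M_{t+1}$ is within distance $1$ of $L_t$, the lion captures the man;
\item if not, he intersects the line $C_tM_{t+1}$ with the unit circle about
$L_t$, and takes as $L_{t+1}$ the intersection farther from $C_t$.
\end{itemize}
Sgall's \emph{Fixed Center Lion Strategy (FCLS)} uses $C_0$ in place of $C_t$ in
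every round. His bound on its number of moves is
$N_{max}^{FCLS}=\lceil m_0^2\rceil$.

The next proposition collects Sgall's facts about one move \cite{sgall01}. By
induction, it also shows that the MCLS is well defined until capture.

\begin{proposition}\label{prop:move}
Let $L_t>M_t$ and $\|M_{t+1}-L_t\|>1$. Then the point $L_{t+1}$ prescribed by
the MCLS exists and lies strictly between $C_t$ and $M_{t+1}$. Moreover,
\begin{enumerate}
\item[i)] $\|C_t-L_{t+1}\|^2>r_t^2+1$;
\item[ii)] $C_t>L_{t+1}>M_{t+1}$;
\item[iii)] $m_t>1$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Write $r=r_t$, and use for the moment an orthonormal frame in which
$C_t=[0,\,0]'$ and $L_t=[r,\,0]'$. Then $M_t$ is on the horizontal axis, to the
right of $L_t$. Let $M_{t+1}=[\xi,\,\zeta]'$. We have $|\zeta|\le1$, and $\xi>r$
because $M_{t+1}$ is closer to $M_t$ than to $L_t$. So the segment $C_tM_{t+1}$
passes through $[r,\,r\zeta/\xi]'$, which is strictly inside the unit circle
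about $L_t$, and it ends outside that circle. Hence the segment meets the circle
at an abscissa $\sigma\in(r,\xi)$, and the other intersection of the line
$C_tM_{t+1}$ with the circle has abscissa less than $r$. A point of the circle
with abscissa $a$ has squared distance $r^2+1+2r(a-r)$ from $C_t$. The lion
therefore chooses the intersection with abscissa $\sigma$. This gives i), and
also
$$
(C_t-L_{t+1})'(C_t-L_t)=r\sigma>r^2 .
$$

Now return to the original coordinates. By convexity $L_{t+1}\in\rr^2_+$, so the
entries of $C_t-L_{t+1}$ are at most $r$. Those of $C_t-L_t$ lie in $(0,r]$.
Each of the two terms of the inner product above is thus at most $r^2$, and so
both are positive. Hence $C_t-L_{t+1}>0$, and the same holds for its positive
multiple $L_{t+1}-M_{t+1}$. This is ii). Finally, $0<C_t-L_{t+1}\le C_t$ and i)
give $r^2+1<\|C_t\|^2=r^2+m_t^2$, which is iii).
\end{IEEEproof}

\section{Convergence analysis}\label{sec:convergence}

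Let the lion play the MCLS, and suppose that the man survives round $t+1$. Both
$C_t$ and $C_{t+1}$ lie on the line $M_{t+1}L_{t+1}$. Draw the perpendicular to
this line at $L_{t+1}$. By Proposition~\ref{prop:move}, both $L_{t+1}$ and the
normal vector $C_t-L_{t+1}$ have positive entries. The perpendicular therefore
meets the axes at
$$
P=[p,\,0]',\qquad Q=[0,\,q]',\qquad p,q>0,
$$
it separates $O$ from $C_t$, and $L_{t+1}$ belongs to the segment $PQ$
(Fig.~\ref{fig:triangle}). The only lemma we need bounds the size of the
triangle $OPQ$.

\begin{figure}[htb]
\centering
\begin{tikzpicture}[scale=3]
\fill[gray!20] (0,0)--(0.5375,0)--(0,0.7167)--cycle;
\draw[->] (0,0)--(2.2,0);
\draw[->] (0,0)--(0,1.95);
\draw[thick] (0.5375,0)--(0,0.7167);
\draw[dashed] (0.2,0.45)--(2,1.8);
\draw[dashed] (1.1,1.125)--(1.1,0);
\draw (1.1,1.125) ++(170:1.125) arc (170:300:1.125);
\foreach \x/\y in {0.5375/0,0/0.7167,0.2/0.45,1.1/1.125,2/1.8,1.1/0}
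  \fill (\x,\y) circle (0.014);
\node[below left] at (0,0) {$O$};
\node[below] at (0.5375,0) {$P$};
\node[left] at (0,0.7167) {$Q$};
\node[right] at (0.25,0.43) {$L_{t+1}$};
\node[above left] at (1.1,1.125) {$C_{t+1}$};
\node[right] at (2,1.8) {$C_t$};
\node[below] at (1.1,0) {$m_{t+1}$};
\node[right] at (1.1,0.56) {$r_{t+1}$};
\node[below] at (0.27,0) {$p$};
\node at (0.31,0.18) {$d$};
\end{tikzpicture}
\caption{The triangle $OPQ$. The circle of radius $r_{t+1}$ about $C_{t+1}$
touches the line $PQ$ and the horizontal axis.}
\label{fig:triangle}
\end{figure}

\begin{lemma}\label{lem:triangle}
Every point $Z$ of the closed triangle $OPQ$ satisfies
$$
\|Z\|\le m_t-\sqrt{1+\|Z-L_{t+1}\|^2}\, .
$$
\end{lemma}

\begin{IEEEproof}
Since $(Z-L_{t+1})'(C_t-L_{t+1})\le0$, item i) of Proposition~\ref{prop:move}
gives
$$
\|Z-C_t\|^2\ge\|Z-L_{t+1}\|^2+r_t^2+1 .
$$
Since $Z\ge0$ and both entries of $C_t$ are at least $m_t$, we have
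$Z'C_t\ge m_t\|Z\|$, and so
$$
\|Z-C_t\|^2=\|Z\|^2-2Z'C_t+m_t^2+r_t^2\le(m_t-\|Z\|)^2+r_t^2 .
$$
Hence $(m_t-\|Z\|)^2\ge1+\|Z-L_{t+1}\|^2$. In particular, the continuous
function $m_t-\|Z\|$ has no zero on the triangle. It is positive at $O$, hence
on the whole triangle, and we may take square roots.
\end{IEEEproof}

The main result \cite[Theorem~1]{casini2017} can now be proved. Its survival
hypothesis is implicit in \cite{casini2017}, since $m_{t+1}$ is not defined
after capture.

\begin{theorem}\label{th:convergence}
Let $L_0>M_0$ and let the lion play the MCLS. Whatever the man does, if he
survives round $t+1$, then $m_t>1$ and
$$
m_{t+1}\le g(m_t)=\frac{m_t(m_t-1)}{\sqrt{1+m_t^2}-1}\, .
$$
\end{theorem}

\begin{IEEEproof}
Write $m=m_t$, which exceeds $1$ by Proposition~\ref{prop:move}. Name the axes
so that $C_{t+1}=[m_{t+1},\,r_{t+1}]'$, and put
$$
d=\|P-L_{t+1}\|,\qquad w=\sqrt{1+d^2}\, .
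$$
The two tangents from $P$ to the circle in Fig.~\ref{fig:triangle} have equal
length. Explicitly,
$$
(m_{t+1}-p)^2+r_{t+1}^2=\|P-C_{t+1}\|^2=d^2+r_{t+1}^2 ,
$$
so $m_{t+1}\le p+d$. Lemma~\ref{lem:triangle}, applied to $P$ and $Q$, gives
$p\le m-w$ and $q\le m-1$. Thus
\begin{equation}\label{eq:new}
m_{t+1}\le m-w+\sqrt{w^2-1}=m-\frac{1}{w+\sqrt{w^2-1}}\, .
\end{equation}
Since $d$ is at most the length of the hypotenuse $PQ$,
$$
w^2-1=d^2\le p^2+q^2\le(m-w)^2+(m-1)^2 .
$$
The terms $w^2$ cancel, leaving
$$
w\le\bar w\triangleq m-1+\frac1m\, .
$$
The bound \eqref{eq:new} increases with $w\ge1$, so $w$ may be replaced there by
$\bar w$. Now $m-\bar w=1-1/m$ and
$$
\bar w^2-1=(\bar w-1)(\bar w+1)=\Big(1-\frac1m\Big)^2(1+m^2).
$$
The resulting bound is the second expression for $g(m)$ in \eqref{eq:g}.
\end{IEEEproof}

To bound the game length we follow \cite{casini2017} and compare $m_t$ with the
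recursion
$$
b_0=m_0,\qquad b_{t+1}=g(b_t)\quad\text{as long as } b_t>0 .
$$
Define
$$
N_{max}^{MCLS}=\min\{t:\ b_t\le0\}=1+\min\{t:\ b_t\le1\},
$$
where the equality holds because $g(b)\le0$ exactly when $b\le1$. In
\cite{casini2017} the stopping condition is $b_t<0$. The two conditions agree
unless the recursion reaches $0$, where $g$ is undefined. The next statement
contains both the capture bound and Theorem~2 of \cite{casini2017}.

\begin{theorem}\label{th:length}
Let $L_0>M_0$. Against any man strategy, the MCLS achieves capture in at most
$N_{max}^{MCLS}$ moves, and
$$
N_{max}^{MCLS}\le N_{max}^{FCLS}=\lceil m_0^2\rceil .
$$
\end{theorem}

\begin{IEEEproof}
Let $b>1$ and $s=\sqrt{1+b^2}>b$. Multiplying the two expressions in
\eqref{eq:g} gives
$$
g(b)^2=(b-1)^2\,\frac{s+1}{s-1}<(b-1)^2\,\frac{b+1}{b-1}=b^2-1 .
$$
Hence there is a first index $T$ with $b_T\le1$, and $0<b_T^2\le m_0^2-T$. It
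follows that $N_{max}^{MCLS}=T+1\le\lceil m_0^2\rceil$.

Suppose that the man survives $T+1$ rounds. On $[1,\infty)$ the function $g$ is
increasing, being a product of two non-negative increasing factors. By
Theorem~\ref{th:convergence} and induction, $1<m_t\le b_t$ for $t=0,\ldots,T$.
This contradicts $b_T\le1$.
\end{IEEEproof}

\section{Conclusions}\label{sec:conclusion}

The one-step estimate and the capture bound of Casini and Garulli have been
recovered in full from the equality of tangent lengths and Pythagoras' theorem.
The proof also gives a geometric meaning to the function $g$. For $m>1$, take
the right triangle with legs $1-1/m$ and $m-1$. Then $g(m)$ is the sum of its
shorter leg and its hypotenuse. This is the triangle $OPQ$ of the limiting
configuration $C_t=[m,\,m]'$, $L_{t+1}=[0,\,m-1]'$, which is the worst case
found by maximization in \cite{casini2017}.

Like the original argument, this one treats each round separately. It does not
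determine the man's best reply to the MCLS over a whole game, a question raised
in \cite{casini2017}.

\end{document}
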